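# What the Norm Cannot Know: The Exact Price of an Unknown Signal-to-Noise Ratio in Online PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicitly normalized online PCA (INO-PCA; Demir and Doğan, 2025) lets the norm of the iterate estimate the signal-to-noise ratio (SNR) and regulate the learning rate. Its benchmark is an oracle rate that depends on the true SNR $\omega$. We determine how closely the norm, or any other scalar state, can approach this oracle from a random start in dimension $p$. We consider all algorithms that store $r$ vectors, combine them linearly with the current sample, and remember every inner product they have seen. When $\omega$ is known, the optimal sample size in this class is $(1+o(1))\,p\log p/\omega^2$. When $\omega$ and the noise level are unknown, the entire scalar history can be indistinguishable from pure noise for exactly the first half of that period. We prove that the best one-vector algorithm consequently needs
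$$\kappa_1=\frac12+\frac{\zeta^2}{8(\zeta-1)}=1.1138\ldots,\qquad \zeta-1=2\log\zeta,\quad \zeta>1,$$
times as many samples as the oracle, in the worst case over $\omega$. An explicit tuning-free algorithm attains this factor, whereas INO-PCA with fixed parameters attains no finite factor. With $r$ vectors the optimal factor is $1+\Theta(r^{-2})$, so no fixed number of vectors removes the gap.

**Keywords:** online learning, principal component analysis, spiked covariance model, price of adaptivity, lower bounds.

## 1. Introduction

The best learning rate for an online algorithm usually depends on the signal that the algorithm is trying to find. A natural remedy is to keep a scalar state that measures the signal along the way. In online PCA, AdaOja accumulates gradient norms (Henriksen and Ward, 2019). The INO-PCA algorithm of Demir and Doğan (2025) uses the norm of the iterate itself:
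$$\mathbf x_{k+1}=\mathbf x_k+\frac{\tau}{p}\Big(\mathbf y_k\mathbf y_k^\top\frac{\mathbf x_k}{\lambda_k}-\mathbf x_k\Big),\qquad \lambda_k=\frac{\|\mathbf x_k\|}{\sqrt p}.\tag{1}$$
In their high-dimensional limit, the norm converges to $1+\omega$ when learning succeeds. Write $Q$ for the cosine similarity and $\nu=\tau/\lambda$ for the effective learning rate. Their equations say that $\log Q^2$ grows, per $p$ samples, at the rate
$$2\omega\nu(1-Q^2)-\nu^2(1+\omega Q^2).\tag{2}$$
The maximizer is $\nu=\omega(1-Q^2)/(1+\omega Q^2)$. They treat it as an oracle benchmark, because neither $\omega$ nor $Q$ is observed. This leads to the question studied here:

*How close can an algorithm come to the oracle by using its norm, or any other scalar information that it collects?*

From a random start, almost all samples are spent in the search phase, where $Q\approx0$ (Ben Arous et al., 2021). The limit theorems of Wang and Lu (2016) and of Demir and Doğan do not cover this phase. The sharpest result we know for it is due to Dey (2026). He shows that Oja's algorithm with constant step $\nu/p$, where $0<\nu<2\omega$, first reaches nonzero overlap at $(1+o(1))\,p\log p/(2\omega\nu-\nu^2)$ samples. The best choice is $\nu=\omega$, which is the oracle rate at $Q=0$, and it gives $p\log p/\omega^2$.

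Optimal online rules for a known model go back to Van den Broeck and Reimann (1996). For an unknown eigengap, Pham, Rinaldo and Sarkar (2026) use averaging to obtain a nearly optimal error rate at large sample sizes. They remark that low-memory methods without tuning are expected to lose something, and that tools for proving this are lacking. Carmon and Hinder (2024) prove such a *price of adaptivity* in stochastic convex optimization. We establish one for online PCA, and for one stored vector we compute it exactly.

We prove the following.

- The norm, together with every other scalar statistic, is blind to the SNR for exactly the first half of the oracle's running time.
- With one stored vector, the price of adaptivity is $\kappa_1=1.1138\ldots$, and an explicit algorithm attains it for all $\omega>0$ at once.
- With $r$ stored vectors, the price is $1+\Theta(r^{-2})$. The lower bound allows arbitrary mixing between the vectors.
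- INO-PCA with fixed parameters loses an unbounded factor.

Section 2 gives the model and the algorithm. Section 3 states the theorems, Section 4 compares algorithms, and Section 5 explains the argument informally. Complete proofs are in the appendices.

**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max(x,0)$. We put $\ell=\log p$ and $N=p\ell$. *Time* $t$ means iteration $\lfloor tN\rfloor$, and a *block* is a run of $p$ consecutive samples. All limits are as $p\to\infty$ with $r$ and $\omega$ fixed, and "w.h.p." means with probability tending to one. Constants $c,C>0$ may depend on any fixed parameter.

## 2. Setting and the proposed algorithm

### 2.1 Problem formulation

Let $\boldsymbol\xi$ be uniform on the unit sphere of $\mathbb R^p$. Given $\boldsymbol\xi$, the samples are independent, with
$$\mathbf y_k\sim\mathcal N\big(0,\sigma^2(I+\omega\boldsymbol\xi\boldsymbol\xi^\top)\big),\qquad k=0,1,\ldots$$
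The model of Demir and Doğan is the case $\sigma=1$.

**Definition 1.** An *$r$-vector algorithm* stores $r$ vectors in $\mathbb R^p$. Their initial values depend only on a random seed, which is independent of $\boldsymbol\xi$ and the data. At step $k$ the algorithm does two things.

1. It appends to its *transcript* the Gram matrix of the stored vectors and $\mathbf y_k$.
2. It replaces each stored vector by a linear combination of the stored vectors and $\mathbf y_k$. The coefficients are arbitrary measurable functions of $p$, the seed and the transcript.

The estimate is the first stored vector. Its cosine with $\boldsymbol\xi$ after $k$ samples is $Q_k$, with $Q_k=0$ for a zero estimate.

Scalar memory, precision and computation are unlimited. With $r=1$ the class contains INO-PCA, AdaOja, and the methods of Oja (1982) and Krasulina (1969) with any step sizes computed from the transcript. Momentum, mini-batching and iterate averaging each use one more vector. Coordinatewise nonlinear updates are not covered.

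**Definition 2.** An algorithm has *ratio at most $\kappa$* if $Q^2_{\lfloor tN\rfloor}\to1$ in probability for every $\omega>0$, every sequence $\sigma=\sigma_p>0$ and every $t>\kappa/\omega^2$. Let $\kappa_r$ be the infimum of such $\kappa$ over all $r$-vector algorithms.

Our lower bounds use only the noise level
$$\sigma^2=p/(p+\omega),\tag{3}$$
for which the covariance has trace $p$. They also need only the following weak form of success:
$$\text{for every }\omega>0,\text{ under (3)},\qquad \max_{k\le\kappa N/\omega^2}Q_k^2\ge1/\ell\quad\text{w.h.p.}\tag{$W_\kappa$}$$
An algorithm with ratio at most $\kappa$ satisfies $(W_{\kappa'})$ for every $\kappa'>\kappa$.

### 2.2 Proposed algorithm

For a unit vector $\mathbf x$ and a sample $\mathbf y$, let $h=\mathbf x^\top\mathbf y$, $\mathbf y^\perp=\mathbf y-h\mathbf x$ and $\rho=\|\mathbf y^\perp\|$. A *step of size $\nu$* is the following version of Krasulina's update:
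$$\mathbf x\leftarrow\frac{\mathbf x+\nu h\,\mathbf y^\perp/\rho^2}{\sqrt{1+\nu^2h^2/\rho^2}}.\tag{4}$$
In each block, and for each stored vector, we also compute
$$R=\sum_{k\in\text{block}}\frac{h_k^2}{\rho_k^2}-1,$$
which estimates $\omega Q^2$. Neither (4) nor $R$ depends on $\sigma$.

**Algorithm 1.** Start all vectors at a common unit vector.

1. *Search.* Follow a fixed search plan until some vector ends a block with $R\ge\ell^2/\sqrt p$. Keep one such vector as the estimate and discard the rest.
2. *Calibrate.* Run three blocks with step sizes $0,1,0$. Let $R'$ and $R''$ be the statistics of the first and third, and set $\hat\omega=\frac12\big(1+\log(R''/R')\big)$. Stop if this is not a positive number.
3. *Amplify.* Use step size $\hat\omega$ until a block has $R\ge1/\ell$.
4. *Refine.* Run $\lceil\sqrt\ell\,\rceil$ blocks with step size $\ell^{-1/4}$, then stop updating.

A search plan is specified in continuous time, and block $b=1,2,\ldots$ uses its settings at $t=b/\ell$. Let $\zeta=3.5128\ldots$ be the root above $1$ of $\zeta-1=2\log\zeta$.

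**One-vector plan.** Use the step size
$$\nu(t)=\frac1{\sqrt{2(\zeta-1)\,t}}.\tag{5}$$

**Branching plan.** Number the vectors $0,\ldots,r-1$. During epoch $j\in\mathbb Z$, which is the interval $16^j\le t<16^{j+1}$, vector $i$ uses the step size
$$\nu_{j,i}=\Big(\frac{i}{2^jr}\Big)^2.\tag{6}$$
When a new epoch begins, each vector $i$ is simultaneously replaced by a copy of vector $\lfloor i/2\rfloor$.

**Remark 1.** Steps of order $t^{-1/2}$ are classical, and copying between parallel runs is familiar from population-based training (Jaderberg et al., 2017). Here the copying ignores performance, because at this stage performance cannot be measured.

## 3. Main theoretical results: the price of an unknown SNR

The first theorem fixes the oracle benchmark and shows when scalar information becomes available.

**Theorem 1.** *Fix $r$ and $\omega>0$. The following hold for every $r$-vector algorithm, even one designed for the given $\omega$ and $\sigma$.*

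*(a) If $t<1/\omega^2$, then $\max_{k\le tN}Q_k^2\to0$ in probability.*

*(b) Assume (3) and $t<1/(2\omega^2)$. The law of the seed and the transcript up to time $t$ is within $o(1)$, in total variation, of its law when the samples are $\mathcal N(0,I)$.*

*Neither threshold can be increased, even for $r=1$.*

Part (b) applies in particular to the whole trajectory $(\lambda_k)_{k\le tN}$ of INO-PCA.

**Theorem 2.** *We have*
$$\kappa_1=\frac12+\frac{\zeta^2}{8(\zeta-1)}=1.1138\ldots$$
*Algorithm 1 with plan (5) attains this ratio. No one-vector algorithm satisfies $(W_\kappa)$ for a smaller $\kappa$.*

**Theorem 3.** *For every $r\ge1$,*
$$1+\frac1{1600\,r^2}\le\kappa_r\le1+\frac{32}{r^2}.$$
*Moreover, no $r$-vector algorithm satisfies $(W_\kappa)$ with $\kappa<1+1/(1600r^2)$.*

*Proof.* The lower bounds in Theorems 1, 2 and 3 are proved in Appendices B, C and D, respectively. The upper bounds and sharpness claims are proved in Appendix E. ∎

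**Corollary 1.** *INO-PCA with fixed $\tau,\lambda_0>0$ does not satisfy $(W_\kappa)$ for any finite $\kappa$.*

**Corollary 2.** *If $\sigma$ is known exactly, there is a one-vector algorithm with $Q^2_{\lfloor tN\rfloor}\to1$ in probability for all $\omega>0$ and $t>1/\omega^2$.*

These are proved at the ends of Appendices C and E.

**Remark 2 (The noise level).** The algorithm of Corollary 2 reads $\omega$ from the identity $\mathbb E\|\mathbf y_k\|^2=\sigma^2(p+\omega)$. This requires $\sigma^2$ to relative precision $o(1/p)$. The instances (3) differ from the case $\sigma=1$ by a factor $1+O(1/p)$, and this already restores the full price. At $\sigma=1$, the lower bounds apply to every algorithm whose estimated direction is unchanged when the stream is multiplied by a positive constant.

## 4. Comparison of algorithms

The table gives sample sizes in units of $p\log p/\omega^2$. The last three rows are worst cases over $\omega$.

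| Algorithm | Side information | Sample size | Source |
|---|---|---|---|
| Oja, constant step $\nu<2\omega$ | $\sigma=1$ | $\omega^2/(2\omega\nu-\nu^2)$, for nonzero overlap | Dey (2026) |
| Best with $r$ vectors | $\omega$ | $1$ | Theorem 1 |
| Best with one vector | exact $\sigma$ | $1$ | Theorem 1, Corollary 2 |
| INO-PCA, fixed $\tau,\lambda_0$ | none | unbounded | Corollary 1 |
| Best with one vector | none | $1.1138\ldots$ | Theorem 2 |
| Best with $r$ vectors | none | $1+\Theta(r^{-2})$ | Theorem 3 |

Thus INO-PCA can be improved by an unbounded factor without storing a second vector. No use of scalar state removes the remaining $11.38\ldots\%$. These are leading-order statements in $\log p$, and lower-order terms can matter in moderate dimension.

## 5. Informal derivation of the main theoretical results

This section only motivates the proofs. During the search phase, (2) says that $\log_pQ^2$ grows per unit time at the rate
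$$\gamma=2\omega\nu-\nu^2=\omega^2-(\omega-\nu)^2.$$
It must climb from $-1$ to $0$. Fresh noise keeps it from staying below $-1$, so an initial period with $\gamma<0$ costs only the time it takes.

The algorithm senses the signal through $h$, whose variance is about $1+\omega Q^2$. With $O(N)$ samples, the excess variance becomes visible when $Q^2\approx p^{-1/2}$, which is halfway up. From there the algorithm can estimate $\omega$ and finish in time $1/(2\omega^2)$.

Before that point, one schedule must serve all values of $\omega$. A ratio of $\frac12+B$ therefore requires
$$\int_0^{B/\omega^2}\big(2\omega\nu(t)-\nu(t)^2\big)_+\,dt\ge\frac12\qquad\text{for all }\omega.$$
Integrating against $d\omega/\omega$ produces a separate maximization over $\nu(t)$ at each time. Its solution is proportional to $t^{-1/2}$, and its value gives $\kappa_1$.

With $r$ vectors, each hypothetical $\omega$ determines a direction in the stored span along which the signal would accumulate. We show that if two values $\omega,\omega'$ are both served with relative loss $D$, their directions have average squared correlation $O(D/(\omega-\omega')^2)$. Since $2r$ directions in $\mathbb R^r$ cannot all be nearly orthogonal, $D\gtrsim r^{-2}$.

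## 6. Conclusion

The norm of an online PCA iterate can encode the SNR, but at an unknown noise level it cannot do so before half of the optimal running time has passed. We have determined the cost of this delay exactly for one stored vector, and to the correct order for $r$ vectors. The exact value of $\kappa_r$ for $r\ge2$ remains open.

## Appendix A. Reduction to a linear Gaussian system

Throughout Appendices A–D we assume (3).

### A.1 Frames

We construct $p\times r$ matrices $X_k$ with orthonormal columns whose span contains the stored vectors. Choose $X_0$ from the seed, and put
$$\mathbf h_k=X_k^\top\mathbf y_k,\qquad \mathbf y_k^\perp=\mathbf y_k-X_k\mathbf h_k,\qquad\rho_k=\|\mathbf y_k^\perp\|.$$
The *record* consists of the seed and the pairs $(\mathbf h_k,\rho_k)$.

Suppose the coordinates of the stored vectors in $X_k$ are functions of the record before step $k$. Then the Gram matrix at step $k$ is a function of the record through step $k$. So are the coordinates of the new vectors in the frame $[X_k,\mathbf y_k^\perp/\rho_k]$. By Gram–Schmidt, choose an $(r+1)\times r$ matrix $U_k$ with orthonormal columns whose range contains these $r$ coordinate vectors. Set $X_{k+1}=[X_k,\mathbf y_k^\perp/\rho_k]U_k$.

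By induction, the transcript and $U_k$ are functions of the record through step $k$. Define
$$\mathbf a_k=\sqrt p\,X_k^\top\boldsymbol\xi,\qquad z_k=\sqrt p\,\boldsymbol\xi^\top\mathbf y_k^\perp/\rho_k,\qquad T_\beta=\min\{k:\|\mathbf a_k\|^2\ge p^\beta\}.$$
Then $pQ_k^2\le\|\mathbf a_k\|^2$, $\mathbb E\|\mathbf a_0\|^2=r$, and
$$\mathbf a_{k+1}=U_k^\top\begin{pmatrix}\mathbf a_k\\ z_k\end{pmatrix}.\tag{7}$$
Let $\mathbb P$ denote the law of this process.

### A.2 The surrogate process

Put $\theta=\omega/(1+\omega)$. The *surrogate law* $\tilde{\mathbb P}$ uses the same initial law, the same rule for $U_k$ and the same recursion (7). It draws $\mathbf h_k\sim\mathcal N(0,I_r)$, $\rho_k^2\sim\chi^2_{p-r}$ and $g_k\sim\mathcal N(0,1)$ independently of each other and of the past, and sets
$$z_k=\frac{\omega\,\mathbf h_k^\top\mathbf a_k}{\sqrt p}+s_kg_k,\qquad s_k^{-2}=\max\Big\{1-\frac{\theta\rho_k^2}{p},\ \frac{1-\theta}2\Big\}.\tag{8}$$
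Note that $1\le s_k^2\le2(1+\omega)$. The surrogate has two useful properties.

- The record has exactly its pure-noise law, whatever $\omega$ is.
- Given the record and $\mathbf a_0$, the process $\mathbf a_k$ is linear and Gaussian.

Lemmas 1 and 2 hold uniformly over the rule for $U_k$ and over deterministic $\mathbf a_0$. They can therefore be restarted at a stopping time, conditionally on the past.

**Lemma 1.** *Fix $\beta\in(0,1)$ and $H<\infty$. Let $E$ be an event determined by the path up to iteration $\min(T_\beta,\lfloor HN\rfloor)$. Then, uniformly in $E$:*

*(i) if $\beta<1/2$, then $\mathbb P(E)=\tilde{\mathbb P}(E)+o(1)$;*

*(ii) for every $\beta$, $\ \mathbb P(E)\le\big(2\tilde{\mathbb P}(E)\big)^{1/2}\exp(C\ell^9p^{2\beta-1})+o(1)$.*

*Proof.* Consider one step before $T_\beta$ and drop its index. Write
$$q=\|\mathbf a\|^2/p,\qquad u=\rho^2/p,\qquad\mu=\mathbf h^\top\mathbf a/\sqrt p,\qquad\Delta=\ell^4p^{\beta-1}.$$
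By Gaussian and chi-square tail bounds, the event
$$G=\{\|\mathbf h\|\le\ell,\ |z|\le\ell,\ |u-1|\le\ell/\sqrt p\}$$
has conditional probability at least $1-e^{-c\ell^2}$ under both laws. On $G$, the quantities $\mu^2$, $(u-1)^2$ and $\mu z(u-1)$ are all $O(\Delta)$.

If $\mathbf y\sim\mathcal N(0,I)$, then $\mathbf h,\rho,z$ are independent. With $d=p-r$, the density of $z$ is
$$\frac{\Gamma(d/2)}{\Gamma((d-1)/2)\sqrt{\pi p(1-q)}}\Big(1-\frac{z^2}{p(1-q)}\Big)^{(d-3)/2}.$$
For $|z|\le\ell$ this is the standard normal density times $e^{O(\Delta)}$.

Since $\boldsymbol\xi^\top\mathbf y=\mu+\sqrt u\,z$, the density of the true sample relative to $\mathcal N(0,I)$ is
$$\Big(1+\frac\omega p\Big)^{p/2}\sqrt{1-\theta}\,\exp\Big(-\frac{\omega(\|\mathbf h\|^2+\rho^2)}{2p}+\frac\theta2\Big(1+\frac\omega p\Big)(\mu+\sqrt u\,z)^2\Big).$$
In particular, the true law of $(\mathbf h,\rho,z)$ depends on the past only through $\mathbf a$.

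Take as reference the pure-noise law of $(\mathbf h,\rho)$ with an independent standard normal $z$. On $G$, the true log-density is
$$\tfrac12\log(1-\theta)-\tfrac\omega2(u-1)+\tfrac12\theta uz^2+\theta\mu z+O(\Delta),$$
and the surrogate log-density is
$$\tfrac12\log(1-\theta u)+\tfrac12\theta uz^2+(1-\theta u)\,\omega\mu z+O(\Delta).$$
They differ by $O(\Delta)$, because $1-\theta u=(1-\theta)(1-\omega(u-1))$ and $(1-\theta)\omega=\theta$.

Now condition each transition of both stopped processes on $G$. This changes either path law by $o(1)$ in total variation, and multiplies probabilities by at most $(1-e^{-c\ell^2})^{-HN}\le2$. Under the conditioned surrogate, each one-step likelihood ratio has conditional mean one and equals $1+O(\Delta)$. Its conditional second moment is therefore at most $1+C\Delta^2$. The path likelihood ratio $L$ thus satisfies
$$\mathbb EL^2\le\exp(CHN\Delta^2)=\exp(CH\ell^9p^{2\beta-1}).$$
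Part (i) follows from $\mathbb E|L-1|\le(\mathbb EL^2-1)^{1/2}$, and part (ii) from Cauchy–Schwarz. ∎

By (7), $\|\mathbf a_{k+1}\|^2\le\|\mathbf a_k\|^2+z_k^2$. Hence under either law, w.h.p.,
$$\|\mathbf a_{T_\beta}\|^2\le p^\beta+\ell^2\le2p^\beta\qquad\text{whenever }0<T_\beta\le HN.\tag{9}$$

## Appendix B. A speed limit and the proof of Theorem 1

Simchowitz, El Alaoui and Recht (2017) used truncated likelihood ratios to control the growth of an overlap in a matrix-vector query model. The next proof follows that general strategy.

**Lemma 2.** *Let $0<\alpha<\beta<1$, $0<t<(\beta-\alpha)/\omega^2$ and $\|\mathbf a_0\|^2\le2p^\alpha$. Then $T_\beta>tN$ w.h.p., under both $\mathbb P$ and $\tilde{\mathbb P}$.*

*Proof.* First suppose $2\beta-1<\alpha$. Under either law, define $g_k$ from the path by (8), and set
$$\mathbf w_0=0,\qquad\mathbf w_{k+1}=U_k^\top\begin{pmatrix}\mathbf w_k\\ s_kg_k\end{pmatrix}.$$
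Subtracting this from (7) and using that $U_k^\top$ is a contraction gives
$$\|\mathbf a_k-\mathbf w_k\|^2\le S_k:=2p^\alpha+\frac{\omega^2}p\sum_{j<k}(\mathbf h_j^\top\mathbf a_j)^2.$$
Let $\hat{\mathbf a}_j=\mathbf a_j/\|\mathbf a_j\|$, taking a fixed unit vector if $\mathbf a_j=0$. Fix $\varepsilon>0$. Let $E$ be the event that, for some $k\le\min(T_\beta,tN)$,
$$\|\mathbf w_k\|^2>\varepsilon^2p^\alpha\qquad\text{or}\qquad\sum_{j<k}(\mathbf h_j^\top\hat{\mathbf a}_j)^2>(1+\varepsilon)tN.$$

Under $\tilde{\mathbb P}$ and given the record, $\mathbf w_k$ is centered Gaussian. By induction its covariance is at most $2(1+\omega)I$. Also, under $\tilde{\mathbb P}$ the variables $\mathbf h_j^\top\hat{\mathbf a}_j$ are independent standard normals, since $\hat{\mathbf a}_j$ is determined before step $j$. Hence $\tilde{\mathbb P}(E)\le e^{-cp^\alpha}$ for large $p$. As $\alpha>2\beta-1$, Lemma 1(ii) gives $\mathbb P(E)=o(1)$.

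Outside $E$, we have $\|\mathbf a_k\|^2\le(1+\varepsilon)^2S_k$ for all $k\le\min(T_\beta,tN)$. Therefore
$$S_k\le2p^\alpha\prod_{j<k}\Big(1+\frac{(1+\varepsilon)^2\omega^2(\mathbf h_j^\top\hat{\mathbf a}_j)^2}{p}\Big)\le2p^{\alpha+(1+\varepsilon)^3\omega^2t}.$$
For small $\varepsilon$ this keeps $\|\mathbf a_k\|^2$ below $p^\beta$, so $T_\beta>tN$.

In general, divide $[\alpha,\beta]$ into finitely many intervals shorter than $1-\beta$. Each satisfies the extra condition. Restart at the successive hitting times, using (9), and add the crossing times. ∎

**Proof of Theorem 1(a) and (b).** For every $\alpha>0$ we have $\|\mathbf a_0\|^2\le p^\alpha$ w.h.p. By Lemma 2, $T_\beta>tN$ w.h.p. under both laws whenever $\omega^2t<\beta<1$.

This proves (a) under (3). Any other noise level can be absorbed into the algorithm by rescaling the samples. For (b), take $\omega^2t<\beta<1/2$ and apply Lemma 1(i). The surrogate record has the pure-noise law, and the transcript is a function of the record. ∎

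The next lemma is the starting point of both adaptivity lower bounds. Increasing $\kappa$ preserves $(W_\kappa)$, so we assume $\kappa\ge1$ from now on.

**Lemma 3.** *Assume $(W_\kappa)$. Let $0<\varepsilon<1/4$ and $B=\kappa-\frac12+\varepsilon$. Then for every $\omega$, w.h.p. under $\tilde{\mathbb P}$,*
$$T_{1/2-\varepsilon}\le BN/\omega^2.$$

*Proof.* Under $\mathbb P$, property $(W_\kappa)$ gives $T_{1-\varepsilon}\le\kappa N/\omega^2$ w.h.p. Restarting Lemma 2 at $T_{1/2-\varepsilon}$ gives $T_{1-\varepsilon}-T_{1/2-\varepsilon}\ge(\frac12-\varepsilon)N/\omega^2$ w.h.p. This proves the claim under $\mathbb P$, and Lemma 1(i) transfers it to $\tilde{\mathbb P}$. ∎

In Appendices C and D we run the surrogates for all $\omega$ on one probability space, with a common record, a common $\mathbf a_0$ and common $g_k$. In particular, **the matrices $U_k$ do not depend on $\omega$.**

## Appendix C. The lower bound for one vector

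Let $r=1$, assume $(W_\kappa)$, and take $\varepsilon$ and $B$ as in Lemma 3.

**Step 1: a necessary condition for each $\omega$.** Write $U_k=(\cos\varphi_k,\sin\varphi_k)^\top$ and $\eta_k=\omega h_k/\sqrt p$. The surrogate is
$$a_{k+1}=(\cos\varphi_k+\eta_k\sin\varphi_k)\,a_k+s_kg_k\sin\varphi_k.\tag{10}$$
Define $V_0=1$ and
$$V_{k+1}=(\cos\varphi_k+\eta_k\sin\varphi_k)^2V_k+s_k^2\sin^2\varphi_k.$$
Given the record and $a_0$, the variable $a_k$ is Gaussian, with squared mean at most $V_ka_0^2$ and variance at most $V_k$. So w.h.p. $a_k^2\le4\ell^2V_k$ and $\eta_k^2\le\varepsilon$ for all $k\le BN/\omega^2$.

Put $\bar V_k=\max\{V_k,2(1+\omega)/\varepsilon\}$. Then $s_k^2\le\varepsilon\bar V_k$, and so
$$V_{k+1}\le\bar V_k\big(1+2|\eta_k\sin\varphi_k|-(1-2\varepsilon)\sin^2\varphi_k\big).$$
Define the effective step
$$\nu_k=(1-2\varepsilon)\sqrt p\,|\sin\varphi_k|/|h_k|,$$
which does not depend on $\omega$. The last inequality gives
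$$\bar V_{k+1}\le\bar V_k\exp\Big(\frac{h_k^2\,(2\omega\nu_k-\nu_k^2)_+}{(1-2\varepsilon)\,p}\Big).$$
By Lemma 3, w.h.p. $V_k\ge p^{1/2-\varepsilon}/(4\ell^2)$ for some $k\le BN/\omega^2$. Hence, for each $\omega$,
$$F(\omega):=\frac1N\sum_{k<BN/\omega^2}h_k^2\,(2\omega\nu_k-\nu_k^2)_+\ \ge\ \frac12-2\varepsilon\qquad\text{w.h.p.}\tag{11}$$

**Step 2: averaging over $\omega$.** Since $F\ge0$, (11) and Fatou's lemma give, for every $M>1$,
$$\liminf_{p\to\infty}\ \mathbb E\int_1^MF(\omega)\,\frac{d\omega}\omega\ge\Big(\frac12-2\varepsilon\Big)\log M.\tag{12}$$
For $0<\nu<2W$ and $x=2W/\nu$,
$$\int_0^W(2\omega\nu-\nu^2)_+\frac{d\omega}\omega=4W^2\,\frac{x-1-\log x}{x^2}.$$
For all other $\nu\ge0$ the integral vanishes. The derivative of the last fraction has the sign of $2\log x-(x-1)$, so its maximum on $x>1$ is at $x=\zeta$. The integral is therefore always at most $AW^2$, where $A=2(\zeta-1)/\zeta^2$.

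Sample $k$ contributes to (12) only if $k<BN$, and only for $\omega^2\le\min(M^2,BN/k)$. Using $\mathbb Eh_k^2=1$, we get
$$\limsup_{p\to\infty}\ \mathbb E\int_1^MF(\omega)\,\frac{d\omega}\omega\le A\int_0^B\min\Big(M^2,\frac Bt\Big)dt=AB(1+2\log M).$$
Compare this with (12), let $M\to\infty$, and then let $\varepsilon\to0$. We obtain
$$\kappa-\frac12\ge\frac1{4A}=\frac{\zeta^2}{8(\zeta-1)},$$
which is the lower bound of Theorem 2. ∎

**Proof of Corollary 1.** Splitting (1) into its components along and orthogonal to $\mathbf x_k$ gives
$$\lambda_{k+1}\ge\Big(1-\frac\tau p\Big)\lambda_k+\frac\tau ph_k^2,\qquad|\sin\varphi_k|=\frac{\tau|h_k|\rho_k}{p\lambda_{k+1}}.$$
Thus $\lambda_k$ dominates a weighted average of $\lambda_0,h_0^2,\ldots,h_{k-1}^2$ in which each $h_j^2$ has weight at most $\tau/p$. By Bernstein's inequality, w.h.p. $\lambda_k\ge\frac12\min(1,\lambda_0)$ for all $k$ up to any fixed time.

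Hence $\nu_k\le\bar\nu:=3\tau/\min(1,\lambda_0)$, and $F(\omega)\le3\bar\nu B/\omega$ w.h.p. For large $\omega$ this contradicts (11). ∎

## Appendix D. The lower bound for $r$ vectors

Assume $(W_{1+D})$ with $D\ge0$. We may suppose $D<1/100$, since otherwise there is nothing to prove. Let $0<\varepsilon<1/1000$, $k_1=\lfloor N/20\rfloor$ and $k_2=\lfloor N/10\rfloor$. All sums over $k$ below run over $k_1\le k<k_2$. Fix $\omega\in[1,2]$.

**Step 1: growth is nearly maximal on a common window.** By Lemma 2, w.h.p.
$$\|\mathbf a_{k_1}\|^2\le p^{\omega^2/20+\varepsilon}\qquad\text{and}\qquad T_{1/2-\varepsilon}>k_2.$$
Also, w.h.p.,
$$\|\mathbf a_{k_2}\|^2\ge p^{\omega^2/10-D-3\varepsilon}.$$
Indeed, on the event that this fails, Lemma 2 restarted at $k_2$ gives $T_{1/2-\varepsilon}>(\frac12+D+\frac32\varepsilon)N/\omega^2$ except with probability $o(1)$. By Lemma 3, such a late hitting time itself has probability $o(1)$.

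Define the noiseless process
$$\mathbf v_{k_1}=\mathbf a_{k_1},\qquad\mathbf v_{k+1}=U_k^\top\begin{pmatrix}\mathbf v_k\\ \omega\,\mathbf h_k^\top\mathbf v_k/\sqrt p\end{pmatrix}.$$
By linearity, $\mathbf a_k-\mathbf v_k$ is a surrogate process started from zero at $k_1$. Lemma 2 gives $\|\mathbf a_{k_2}-\mathbf v_{k_2}\|^2\le p^{\omega^2/20+\varepsilon}$ w.h.p. This is $o(\|\mathbf a_{k_2}\|^2)$, because $D+4\varepsilon<1/20$. Therefore, w.h.p.,
$$\log\frac{\|\mathbf v_{k_2}\|^2}{\|\mathbf v_{k_1}\|^2}\ge\Big(\frac{\omega^2}{20}-D-4\varepsilon\Big)\ell-1.\tag{13}$$

**Step 2: little of the signal is discarded.** Let $\hat{\mathbf v}_k=\mathbf v_k/\|\mathbf v_k\|$. If $\mathbf v_k=0$, take a fixed unit vector instead; this does not occur on the event (13). Let $\mathbf n_k\in\mathbb R^{r+1}$ be a unit normal to the range of $U_k$, and set
$$\eta_k=\frac{\omega\,\mathbf h_k^\top\hat{\mathbf v}_k}{\sqrt p},\qquad\tilde{\mathbf v}_k=\frac1{\sqrt{1+\eta_k^2}}\begin{pmatrix}\hat{\mathbf v}_k\\ \eta_k\end{pmatrix},\qquad e_k=\mathbf n_k^\top\tilde{\mathbf v}_k.$$
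Then
$$\|\mathbf v_{k+1}\|^2=\|\mathbf v_k\|^2(1+\eta_k^2)(1-e_k^2).$$
The variables $\mathbf h_k^\top\hat{\mathbf v}_k$ are independent standard normals, so $\sum_k\eta_k^2=(\omega^2/20+o(1))\ell$ w.h.p. Together with (13), this gives
$$\sum_ke_k^2\le(D+5\varepsilon)\,\ell\qquad\text{w.h.p.}\tag{14}$$

**Step 3: different SNRs use nearly orthogonal directions.** Take a second value $\omega'\in[1,2]$ and mark its quantities with primes. Put $\psi_k=\hat{\mathbf v}_k^\top\hat{\mathbf v}_k'$ and $\tilde\psi_k=\tilde{\mathbf v}_k^\top\tilde{\mathbf v}_k'$. Both processes use the same $U_k$, so
$$\tilde\psi_k=\psi_{k+1}\sqrt{(1-e_k^2)(1-e_k'^2)}+e_ke_k'.$$
Hence $|\psi_{k+1}-\tilde\psi_k|\le\frac32(e_k^2+e_k'^2)$, and
$$\psi_{k+1}^2\le\tilde\psi_k^2+3(e_k^2+e_k'^2).$$
On the other hand,
$$\tilde\psi_k^2=\frac{(\psi_k+\eta_k\eta_k')^2}{(1+\eta_k^2)(1+\eta_k'^2)}=\psi_k^2+\big[2\psi_k\eta_k\eta_k'-\psi_k^2(\eta_k^2+\eta_k'^2)\big]+O(\eta_k^4+\eta_k'^4).$$
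Given the past, the bracket has mean $-(\omega-\omega')^2\psi_k^2/p$ and variance $O(p^{-2})$. Summed over the window, its martingale part and the remainder terms are both $o(1)$ in probability.

Sum these relations, use $0\le\psi_k^2\le1$, and apply (14) to both values. W.h.p.,
$$\frac{(\omega-\omega')^2}p\sum_k\psi_k^2\le2+6(D+5\varepsilon)\ell.$$
Equivalently,
$$\frac1{k_2-k_1}\sum_k\psi_k^2\le\frac{120(D+5\varepsilon)+o(1)}{(\omega-\omega')^2}.\tag{15}$$

**Step 4: dimension count.** Let $J=2r$ and $\omega_i=1+i/J$ for $1\le i\le J$. At each $k$, the Gram matrix of the corresponding $J$ unit vectors has trace $J$ and rank at most $r$. Its squared entries therefore sum to at least $J^2/r=2J$, which is the bound of Welch (1974). The off-diagonal entries contribute at least $J$.

Average over $k$ and apply (15) to every pair. This gives
$$J\le120(D+5\varepsilon)\sum_{i\ne j}\frac{J^2}{(i-j)^2}\le40\pi^2J^3(D+5\varepsilon).$$
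Letting $\varepsilon\to0$ yields $D\ge1/(160\pi^2r^2)>1/(1600r^2)$, which is the lower bound of Theorem 3. ∎

## Appendix E. Analysis of Algorithm 1

The algorithm is invariant under rescaling of the samples. We may therefore take $\sigma=1$ in calculations and still apply Lemmas 1 and 2. Here $q_k=Q_k^2$ refers to the vector under discussion, and $H$ is any fixed horizon.

### E.1 Three estimates

Given the past, $h_k^2$ has mean $1+\omega q_k$ and bounded variance. By Chebyshev's inequality, the block average of $h_k^2-1-\omega q_k$ exceeds $\ell/\sqrt p$ in absolute value with probability $O(\ell^{-2})$. There are $O(\ell)$ blocks up to time $H$, and w.h.p. $|\rho_k^2/p-1|\le\ell/\sqrt p$ at every step. Hence w.h.p., for all these blocks and all stored vectors,
$$R=\frac\omega p\sum_{k\in\text{block}}q_k+O(\ell/\sqrt p).\tag{16}$$

The next lemma extends (2) to polynomially small overlaps.

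**Lemma 4.** *Fix $\delta\in(0,1)$. Let a vector follow (4) with nonnegative step sizes $\nu_k$ that are determined before step $k$ and bounded by a constant. W.h.p., for all $j<k\le HN$ such that $q_i\ge p^{\delta-1}$ for $j\le i<k$,*
$$\log\frac{q_k}{q_j}=\frac1p\sum_{i=j}^{k-1}\big[2\omega\nu_i(1-q_i)-\nu_i^2(1+\omega q_i)\big]+O(p^{-\delta/4}).\tag{17}$$
*Moreover, w.h.p. $\log\max(q_k,p^{-3/4})$ changes by $O(1)$ within any $2p$ consecutive steps up to time $H$.*

*Proof.* Put $b_k=\boldsymbol\xi^\top\mathbf y_k^\perp$. By (4),
$$\log\frac{q_{k+1}}{q_k}=2\log\Big|1+\frac{\nu_kh_kb_k}{Q_k\rho_k^2}\Big|-\log\Big(1+\frac{\nu_k^2h_k^2}{\rho_k^2}\Big).$$
W.h.p. $|h_k|,|b_k|\le\ell$ and $|\rho_k^2/p-1|\le\ell/\sqrt p$ throughout. When $q_k\ge p^{\delta-1}$, the right side then equals $Y_k+O(\ell^4p^{-1-\delta/2})$, where
$$Y_k=\frac1p\Big(\frac{2\nu_kh_kb_k}{Q_k}-\nu_k^2h_k^2\Big).$$
Given the past, $h_kb_k$ has mean $\omega Q_k(1-q_k)$. So $Y_k$ has the conditional mean appearing in (17), and conditional variance $O(p^{-1-\delta})$.

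Sum the centered $Y_k$ over the steps with $q_k\ge p^{\delta-1}$. The result is a martingale with variance $O(\ell p^{-\delta})$. Doob's inequality now gives (17).

For the last claim, apply (17) with $\delta=1/4$ to each excursion above $p^{-3/4}$, including its exit step. An excursion entered from below starts at most at $2p^{-3/4}$, because $q_{k+1}\le q_k+b_k^2/\rho_k^2$. ∎

**Lemma 5.** *Let $\nu:[t_0,t_1]\to[0,\infty)$ be bounded and piecewise continuous. Suppose that $\gamma=2\omega\nu-\nu^2$ satisfies*
$$\gamma\ge0\qquad\text{and}\qquad\int_{t_0}^{t_1}\gamma\,dt>\frac12.$$
*Let a vector, in any state at time $t_0$, follow (4) with bounded deterministic step sizes $\nu_k\ge0$ such that $\sum_{t_0N\le k<t_1N}|\nu_k-\nu(k/N)|=o(N)$. Then for some $\delta>0$, w.h.p. $q_k\ge p^{\delta-1/2}$ at some time in $[t_0,t_1]$.*

*Proof.* Choose $\delta\in(0,1/4)$ with $\int_{t_0}^{t_1}\gamma>\frac12+4\delta$. Choose $t'<t''$ with $\int_{t_0}^{t'}\gamma=\delta$ and $\int_{t'}^{t''}\gamma=2\delta$.

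Start the one-vector surrogate (10) at time $t_0$. Here $\tan\varphi_k=\nu_kh_k/\rho_k$. Given the record, the value of the surrogate at time $t''$ is Gaussian, with variance at least
$$\sum_{t_0N\le j<t'N}\sin^2\varphi_j\prod_{j<i<\lfloor t''N\rfloor}(\cos\varphi_i+\eta_i\sin\varphi_i)^2.$$
W.h.p. the logarithm of each factor is $h_i^2(2\omega\nu_i-\nu_i^2)/p+O(\ell^4p^{-3/2})$. By Kolmogorov's inequality, all the products are then at least $p^{2\delta-o(1)}$ w.h.p. In addition, w.h.p.,
$$\sum_j\sin^2\varphi_j=(1+o(1))\,\ell\int_{t_0}^{t'}\nu^2\,dt\ge1.$$
The variance is thus at least $p^{2\delta-o(1)}$. Whatever its mean, the surrogate therefore reaches $a_k^2\ge p^\delta$ by time $t''$ w.h.p. By Lemma 1(i), so does the true process.

From that moment, apply (17) with $\delta/2$ in place of $\delta$. While $q_k\le p^{-1/4}$, the increments of $\log q_k$ equal $\ell\int\gamma+o(\ell)$, uniformly. Since $\gamma\ge0$, the overlap never falls to $p^{\delta/2-1}$, so (17) continues to apply.

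Finally, $\int_{t''}^{t_1}\gamma>\frac12+\delta$. By time $t_1$, either $q_k$ has exceeded $p^{-1/4}$ or $q_k\ge p^{2\delta-1/2-o(1)}$. Both cases give the claim. ∎

### E.2 From a search plan to recovery

A *lineage* follows one vector backward in time through the copying operations. Along a lineage, a single vector is updated by (4) with deterministic step sizes. Each plan we use has bounded step sizes and boundedly many lineages on every compact subinterval of $(0,\infty)$.

**Lemma 6.** *Suppose some lineage of the plan satisfies the hypotheses of Lemma 5, with $t_0>0$. Then w.h.p. the search stage ends by time $t_1+o(1)$, and Algorithm 1 stops by time $t_1+1/(2\omega^2)+o(1)$ with $Q^2=1-o(1)$.*

*Proof.* All statements below hold w.h.p.

*Search.* Consider the plan run without interruption; the algorithm agrees with it until the stage ends. By Lemma 2, all stored vectors have $q\le p^{-2/3}$ until time $1/(4\omega^2)$. By (16), the stage cannot end before then. From time $1/(8\omega^2)$ on, Lemma 4 applies to all lineages simultaneously.

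Lemma 5, the last claim of Lemma 4 and (16) show that the stage ends by time $t_1+o(1)$. Along the selected lineage, $R\ge\ell^2/\sqrt p$ in the last block and $R<\ell^2/\sqrt p$ in the one before. By (16) and Lemma 4, the stage ends with $q=\Theta(\ell^2/\sqrt p)$.

*Calibrate.* The vector is frozen in the first and third blocks. By (16), each of $R'$ and $R''$ equals $\omega q(1+O(1/\ell))$ for the current $q$. By (17), the middle block multiplies $q$ by $e^{2\omega-1+o(1)}$. Hence $\hat\omega=\omega+o(1)$.

*Amplify.* By (16) and Lemma 4, $q=O(1/\ell)$ throughout this stage. So (17) shows that $\log q$ rises by $\omega^2+o(1)$ per block. The stage ends with $q=\Theta(1/\ell)$, after $(\frac12+o(1))\ell/\omega^2$ blocks.

*Refine.* This stage takes time $o(1)$. Fix $\varepsilon>0$. Whenever $q\le1-\varepsilon$, the bracket in (17) is at least $\omega\varepsilon\ell^{-1/4}$. If $q\le1-\varepsilon$ held throughout, $\log q$ would rise by at least $\omega\varepsilon\ell^{1/4}-o(1)$. This is impossible, since it starts at $-\log\ell+O(1)$. Applying (17) from the last step with $q>1-\varepsilon$ shows that the final value is at least $1-\varepsilon-o(1)$. ∎

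### E.3 Proofs of the upper bounds

**Theorem 2.** For plan (5), $\gamma(t)\ge0$ exactly when $t\ge t_0:=1/(8(\zeta-1)\omega^2)$. Direct integration gives
$$\int_{t_0}^{\zeta^2t_0}\gamma\,dt=\frac{\zeta-1-\log\zeta}{\zeta-1}=\frac12.$$
So Lemma 6 applies with every $t_1>\zeta^2t_0$. The ratio is at most $\frac12+\omega^2\zeta^2t_0=\frac12+\zeta^2/(8(\zeta-1))$. ∎

**Theorem 3.** For $r\le8$ we have $\kappa_r\le\kappa_1<1+32/r^2$. Let $r\ge9$ and use plan (6).

For $t<1/\omega^2$ in epoch $j$, follow the vector with index $i_j=\lfloor2^jr\sqrt\omega\rfloor$. This index is at most $r-1$. Since $\lfloor i_{j+1}/2\rfloor=i_j$, these vectors form a lineage. Its step size satisfies $0\le\omega-\nu\le2\sqrt\omega/(2^jr)$, so $\gamma\ge0$. Since $4^{-j}<4/\sqrt t$,
$$\gamma(t)=\omega^2-(\omega-\nu(t))^2\ge\omega^2-\frac{16\,\omega}{r^2\sqrt t}.$$
Hence $\int_0^{t_1}\gamma\ge\omega^2t_1-32/r^2$ for $t_1<1/\omega^2$. With $t_0$ small enough, Lemma 6 applies whenever
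$$\frac12+\frac{32}{r^2}<\omega^2t_1<1.$$
This range is nonempty for $r\ge9$, so the ratio is at most $1+32/r^2$. ∎

**Sharpness in Theorem 1.** Use one vector and the constant plan $\nu\equiv\omega$. Lemma 6 applies with every $t_1>1/(2\omega^2)$. Recovery therefore holds at every time $t>1/\omega^2$, so (a) is sharp.

Moreover, w.h.p. the search stage has ended by any time $t>1/(2\omega^2)$. Under pure noise, (16) with $\omega=0$ shows that w.h.p. it has not. The total variation distance in (b) then tends to one. ∎

**Corollary 2.** Average $\|\mathbf y_k\|^2/\sigma^2-p$ over the first $\lceil\sqrt\ell\,\rceil$ blocks. This takes time $o(1)$. The average has mean $\omega$ and variance $O(\ell^{-1/2})$.

Now run Algorithm 1 with the positive part of this average as a constant search step. Conditionally on the initial blocks, this step is deterministic, and it converges to $\omega$ in probability. Lemma 6 therefore applies with every $t_1>1/(2\omega^2)$. ∎
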